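# Tight and Nearly Tight VAEs: A Short Proof by One Projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shekhovtsov, Schlesinger and Flach showed that an exponential family variational autoencoder with a tight evidence lower bound is a harmonium. They also showed that a nearly tight, non-deterministic one is close to a harmonium. The first result rests on a theorem of Arnold and Strauss, and the second on a separate, longer argument. We derive both from one identity, obtained by projecting the natural parameters of the decoder onto the sufficient statistics of the encoder. The exact result is the case where the right-hand side vanishes. The approximate result then needs only Taylor's formula and the Cauchy–Schwarz inequality. The proof also improves the error bound from $\varepsilon/(2\alpha^2)+o(\varepsilon)$ to $2(1-\alpha)\varepsilon/\alpha$, which has the optimal order, and it allows any observation space.

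## 1 Introduction

A variational autoencoder (VAE; Kingma & Welling, 2014; Rezende et al., 2014) consists of a prior $p(z)$, a decoder $p_\theta(x|z)$ and an encoder $q_\phi(z|x)$. For a data distribution $p_d$, it is trained on the evidence lower bound (ELBO)

$$
\mathbb E_{p_d}\log p_\theta(x)-\mathbb E_{p_d}D(x),\qquad D(x)=D_{\rm KL}\big(q_\phi(\cdot|x)\,\|\,p_\theta(\cdot|x)\big). \tag{1}
$$

The second term favors decoders whose posterior the encoder can reproduce. Shekhovtsov, Schlesinger & Flach (2022), cited below as SSF, described these decoders when both conditionals are exponential families. By their Theorem 1, if $D$ vanishes then the joint model is an exponential family (EF) harmonium (Welling et al., 2004), however deep the networks are. By their Theorem 2, this conclusion is stable on finite spaces if the encoder and the posterior stay away from zero.

For the exact statement, SSF cite Arnold & Strauss (1991). The classical route to that theorem solves a bilinear functional equation in linearly independent statistics (see Arnold et al., 2001). Makin (2022) gives a textbook derivation, and Sokoloski (2024) builds a theory of exact inference on the same theorem. For the stability statement, the only earlier proof we know is that of SSF. It combines a projection in a data-weighted space of functions of $x$ with an estimate based on Pinsker's inequality, a partition of the observations and two applications of Jensen's inequality.

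This paper gives one short, self-contained proof of both theorems. We keep SSF's idea of projecting log-densities, but project in the latent variable. The encoder's natural parameters, its log-partition function and the marginal $p_\theta(x)$ then drop out together, and each observation can be treated separately. The complete argument is in Appendices A.1 and A.2.

## 2 Problem Statement

We use the terminology of SSF. Let $\theta\in\Theta$, $\phi\in\Phi$ and $p_\theta(x,z)=p_\theta(x|z)p(z)$. The marginal density $p_\theta(x)$ is taken to be finite, so that the posterior is defined. A VAE is *tight* if $q_\phi(z|x)=p_\theta(z|x)$ for all $x,z$. The *consistent set* $\Theta_\Phi$ consists of those $\theta$ for which some $\phi\in\Phi$ gives a tight VAE.

The problem is to describe $\Theta_\Phi$, and to bound how far a model with a small gap $\mathbb E_{p_d}D(x)$ can depart from that description. From now on we omit the subscripts $\theta$ and $\phi$.

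## 3 Theoretical Analysis

**Assumption 1 (Exponential family VAE).** For $x\in\mathcal X$ and $z\in\mathcal Z$,

$$
\begin{aligned}
p(x|z)&=h(x)\exp\big[\langle\nu(x),f(z)\rangle-A(f(z))\big],\\
q(z|x)&=h'(z)\exp\big[\langle\psi(z),g(x)\rangle-B(g(x))\big].
\end{aligned}\tag{2}
$$

Here $h,h'>0$ are base measures, $\nu:\mathcal X\to\mathbb R^n$ and $\psi:\mathcal Z\to\mathbb R^m$ are fixed statistics, and $A,B$ are the log-partition functions. The networks $f:\mathcal Z\to\mathbb R^n$ and $g:\mathcal X\to\mathbb R^m$ are arbitrary.

The spaces may be discrete or continuous, and the statistics need not be minimal. An *unnormalized EF harmonium* is a function

$$
\tilde p(x,z)=h(x)h'(z)\exp\big[\langle\nu(x),W\psi(z)\rangle+\langle\nu(x),u\rangle+\langle v,\psi(z)\rangle+c\big], \tag{3}
$$

where $W\in\mathbb R^{n\times m}$, $u\in\mathbb R^n$, $v\in\mathbb R^m$ and $c\in\mathbb R$.

**Tight VAEs are harmoniums.** We begin with the exact characterization.

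**Theorem 1** (Arnold & Strauss; SSF, Theorem 1). *If an exponential family VAE is tight, then $p(x,z)$ has the form (3). In particular, as distributions in $x$ and in $z$ respectively,*

$$
p(x|z)\propto h(x)\exp\langle\nu(x),W\psi(z)+u\rangle, \tag{4}
$$

$$
q(z|x)\propto h'(z)\exp\langle\psi(z),W^{\mathsf T}\nu(x)+v\rangle. \tag{5}
$$

*Conversely, if $p(x,z)$ has the form (3) and the encoder class contains (5), then $\theta\in\Theta_\Phi$.*

The proof is in Appendix A.1. As SSF observe, it follows that once the encoder class contains the affine encoders (5), deeper networks add nothing to $\Theta_\Phi$. The converse has to be stated for the joint model, because with a fixed prior (4) alone does not imply consistency (Example A.1).

**Nearly tight VAEs are close to harmoniums.** Now we allow a positive gap in (1).

**Definition 1.** A VAE is *$\varepsilon$-tight* if $\mathbb E_{p_d}D(x)\le\varepsilon$.

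**Theorem 2** (strengthening SSF, Theorem 2). *Consider an exponential family VAE with $\mathcal Z$ discrete and $\mathcal X$ arbitrary. Suppose that $q(z|x)\ge\alpha$ and $p(z|x)\ge\alpha$ for all $x,z$, where $\alpha>0$. Then there is an unnormalized EF harmonium $\tilde p$, independent of $g$ and $p_d$, such that*

$$
\big(\log p(x,z)-\log\tilde p(x,z)\big)^2\le\frac{2(1-\alpha)}{\alpha}\,D(x)\qquad\text{for all }x,z. \tag{6}
$$

*In particular, if the VAE is $\varepsilon$-tight, then for every $z\in\mathcal Z$,*

$$
\mathbb E_{p_d}\Big[\big(\log p(x,z)-\log\tilde p(x,z)\big)^2\Big]\le\frac{2(1-\alpha)}{\alpha}\,\varepsilon\le\frac{\varepsilon}{2\alpha^2}. \tag{7}
$$

The proof is in Appendix A.2. The bound stated by SSF is $\varepsilon/(2\alpha^2)+o(\varepsilon)$, so (7) contains their theorem for every $\alpha$. The order $\varepsilon/\alpha$ cannot be improved (Example A.2).

**One identity gives both theorems.** Let $P$ project functions of $z$ onto the affine functions of $\psi(z)$. We construct a harmonium satisfying

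$$
\log p(x,\cdot)-\log\tilde p(x,\cdot)=(I-P)\,d_x,\qquad d_x:=\log p(\cdot|x)-\log q(\cdot|x). \tag{8}
$$

In Theorem 1, $d_x=0$. In Theorem 2, we take $P$ orthogonal and show that $d_x$ has small Euclidean norm.

### 3.1 Cases Analysis

**Bernoulli VAE.** Let $\mathcal Z=\{-1,1\}^m$, $\psi(z)=z$ and $h'=1$. The orthogonal projection keeps the terms of degree at most one in the multilinear expansion of a function. The harmonium of Theorem 2 therefore has

$$
W=2^{-m}\sum_z f(z)z^{\mathsf T},\qquad u=2^{-m}\sum_z f(z).
$$

Its decoder is the least squares affine fit to the decoder network.

**Gaussian or count observations with a finite code.** Here a single $\alpha$ valid on all of $\mathcal X$ may not exist. However, the proof of (6) at a point $x$ uses the lower bound only at that point. If the prior is positive, (6) thus holds with $\alpha(x)=\min_z\min\{p(z|x),q(z|x)\}$ in place of $\alpha$, with the same $\tilde p$ for all $x$. For an empirical $p_d$, (7) needs the lower bound only on the training set.

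## 4 Conclusions

The exact and approximate descriptions of tight exponential family VAEs both follow from (8). This identity says that the error of the fitted harmonium is a projection of the log-ratio between posterior and encoder. Because the projection acts on the latent variable, the harmonium is explicit and independent of the data, and its error is controlled at each observation. Appendix B compares the argument with the earlier ones.

# Appendix

## A Proofs

### A.1 Proof of Theorem 1

Put $\nu_0\equiv1$ and $\psi_0\equiv1$, and let $V=\operatorname{span}(\psi_0,\dots,\psi_m)\subseteq\mathbb R^{\mathcal Z}$. Let $P$ be any linear projection of $\mathbb R^{\mathcal Z}$ onto $V$. No topology is involved: we use $P$ only on the finite-dimensional span of the $\psi_j$ and the $f_i$ below.

**Proposition A.1.** *Under Assumption 1, if the prior is positive, there is an unnormalized EF harmonium $\tilde p$, independent of $g$ and $p_d$, that satisfies (8) for every $x$.*

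*Proof.* Set

$$
F_x(z)=\log\frac{p(x,z)}{h(x)h'(z)},\qquad f_0(z)=\log\frac{p(z)}{h'(z)}-A(f(z)).
$$

The factorizations $p(x,z)=p(z)\,p(x|z)$ and $p(x,z)=p(x)\,q(z|x)\,e^{d_x(z)}$ give, respectively,

$$
F_x=\sum_{i=0}^n\nu_i(x)f_i,\qquad F_x-d_x=\langle\psi,g(x)\rangle+\log\frac{p(x)}{h(x)}-B(g(x))\ \in V. \tag{9}
$$

Write $Pf_i=\sum_{j=0}^m w_{ij}\psi_j$. By the first formula, $PF_x=\sum_{i,j}w_{ij}\nu_i(x)\psi_j$. Hence

$$
\tilde p(x,z):=h(x)h'(z)\exp\big[(PF_x)(z)\big]
$$

has the form (3). By the second formula, $(I-P)F_x=(I-P)d_x$, which is (8). ∎

*Proof of Theorem 1.* In a tight VAE the posterior equals $q>0$, so the prior is positive and $d_x=0$. By (8), $p=\tilde p$. The two conditionals of (3) are (4) and (5), which proves the remaining claims, including the converse. ∎

### A.2 Proof of Theorem 2

Since $q(\cdot|x)\ge\alpha$ sums to one, $N:=|\mathcal Z|\le1/\alpha$. The prior is positive because the posterior is. Give $\mathbb R^{\mathcal Z}$ the standard inner product, let $P$ be the orthogonal projection onto $V$, and take $\tilde p$ from Proposition A.1. Fix $x$.

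Expand the exponential function around $\log q(z|x)$ and evaluate it at $\log p(z|x)$. Its second derivative is at least $\alpha$ between these points, so Taylor's formula gives

$$
p(z|x)\ge q(z|x)+q(z|x)\,d_x(z)+\tfrac{\alpha}{2}\,d_x(z)^2 .
$$

Summing over $z$ yields $1\ge1-D(x)+\frac\alpha2\|d_x\|^2$, that is,

$$
\|d_x\|^2\le\frac{2}{\alpha}D(x). \tag{10}
$$

By (8), the error to be bounded is $r=(I-P)d_x$. It satisfies $\|r\|\le\|d_x\|$ and is orthogonal to the constant function $\mathbf 1\in V$. With $e_z$ the indicator of $z$, the Cauchy–Schwarz inequality gives

$$
r(z)^2=\big\langle r,\ e_z-\tfrac1N\mathbf 1\big\rangle^2\le\big(1-\tfrac1N\big)\|r\|^2\le(1-\alpha)\,\frac2\alpha\,D(x).
$$

This is (6). Averaging over $p_d$ and using $4\alpha(1-\alpha)\le1$ gives (7). ∎

### A.3 Two examples

These examples show the limits of the statements and are not used in the proofs.

**Example A.1 (An affine decoder need not be consistent).** Let $\mathcal X=\{0,1\}$, $\mathcal Z=\{0,1\}^2$, $\nu(x)=x$, $\psi(z)=z$ and $h=h'=1$. Take the uniform prior and $f(z)=(z_1+z_2)\log2$. The decoder has the form (4). At $x=0$, the posterior on $00,01,10,11$ is proportional to $\frac12,\frac13,\frac13,\frac15$. It does not factorize, since $\frac12\cdot\frac15\ne\frac13\cdot\frac13$. Every encoder in this family does factorize, so none matches it.

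**Example A.2 (The order $\varepsilon/\alpha$ is optimal).** Let $\mathcal X=\{-1,1\}$, $\mathcal Z=\{1,\dots,N\}$ with $N\ge2$, $\nu(x)=x$ and $h=h'=1$. Choose any $\psi$ with $\psi(1)=\psi(2)$. Take the uniform prior, $g=0$ and $f=(\beta,-\beta,0,\dots,0)$ with $\beta>0$. Then $q$ is uniform and

$$
p(z|x)=\frac{1+x\tanh f(z)}{N},\qquad D(x)=\frac2N\log\cosh\beta\le\frac{\beta^2}{N}.
$$

So Theorem 2 applies with $\alpha=(1-\tanh\beta)/N$ and $\varepsilon=\beta^2/N$.

Every harmonium has $\tilde p(x,1)=\tilde p(x,2)$, whereas $|\log p(x,1)-\log p(x,2)|=2\beta$. The squared errors at $z=1$ and $z=2$ therefore sum to at least $2\beta^2$ for each $x$. At one of these two values of $z$, the expected squared error is at least

$$
\beta^2=(1-\tanh\beta)\,\varepsilon/\alpha .
$$

Letting $\beta\to0$ shows that the first bound in (7) is optimal to within a factor of two, for every $N$.

## B Discussion

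**The exact case.** The linear algebra behind Theorem 1 is folklore: a function whose sections lie in two fixed finite-dimensional spaces belongs to their tensor product. The usual elementary proof passes to independent statistics, selects points where their matrix of values is invertible, and solves a linear system. That proof is already short. The projection removes these steps, but its main benefit is that the same identity remains available when the VAE is not tight.

**The approximate case.** Adjoining a constant statistic and projecting orthogonally are both ideas from SSF (Appendix A.3). They project the extended encoder parameters onto the decoder statistics in $L^2(p_d)$, for finite $\mathcal X$ and positive $p_d$. This couples the observations and bounds only an average. Their log-ratio estimate is stated with $\varepsilon/\alpha^2+o(\varepsilon)$, which is weaker than the constant in their theorem. Inequality (7) confirms the theorem's constant.

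Their estimate could itself be shortened by combining Pinsker's inequality with $|\log a-\log b|\le|a-b|/\alpha$ for $a,b\ge\alpha$. That version would still need Pinsker's inequality and the data-weighted space, and its bound would still have order $\alpha^{-2}$. The proof in Appendix A.2 needs neither tool.

**The log-ratio estimate.** Inequality (10) is the standard strong convexity bound for a Bregman divergence, and we claim no novelty for it. Nielsen et al. (2026) use an inequality of the same form, with constant $4\log^2(\alpha)/\alpha$, to study approximate linear identifiability of softmax models. The contribution here is the projection in the latent variable, which lets such a pointwise estimate pass directly to the joint model.
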